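# Tight Dimension-Free Complexity Bounds for Path-Following Gradient Decomposition with Barrier Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-following gradient decomposition method of Tran Dinh, Necoara and Diehl stops when the smoothness parameter is at most $\varepsilon_t$ and the smoothed dual gradient has norm at most $\varepsilon_g$. We determine the dimension-free number of rounds of subproblem solves needed to pass this test. Let $\nu$ be the barrier parameter, let $c$ bound the local norms of the coupling matrix, and suppose that the smoothed dual gap at the initial parameter $t_0$ is at most $\nu t_0$. Put $\rho=c\sqrt\nu/\varepsilon_g$ and $J=\ln(t_0/\varepsilon_t)$.

For $\rho,J\ge1$, we give an algorithm that passes the test in $O(\rho J^{3/2})$ rounds. It needs no smoothness of the objective, no error bound and no bound on the multipliers. Our main result is a matching lower bound. For $\nu\ge2$, $\rho\ge10^4$, $J\ge8$ and sufficiently large dimension, every randomized method that accesses the objective through the barrier-smoothed subproblems needs $\Omega(\rho J^{3/2})$ rounds. On the hard instances a quadratic prox-function needs only $O(\rho J)$ rounds, so the extra factor $\sqrt J$ is caused by the barrier.

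**Keywords.** Lagrangian decomposition · self-concordant barrier · path-following · oracle complexity

## 1 Introduction

Separable convex programs consist of components that interact only through linear constraints. Once these constraints are priced by a multiplier, the components can be optimized in parallel. The dual function is nonsmooth in general, so one usually adds a smoothing term with weight $t>0$ to each subproblem. This term may be a prox-function [8, 12] or a self-concordant barrier [9, 20].

Barrier smoothing was first combined with Newton steps, which require a smooth objective. Tran Dinh, Necoara and Diehl [19] replaced these by gradient steps and thereby covered nonsmooth objectives. Their Algorithm 1 decreases $t$ while updating the multiplier $y$, and terminates when the smoothed dual function $g(\cdot;t)$ satisfies
$$t\le\varepsilon_t\quad\text{and}\quad\|\nabla g(y;t)\|\le\varepsilon_g.\tag{1}$$
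Their convergence theorem assumes that $t$ stays bounded away from zero, and their rates are proved for fixed $t$. This leaves open the cost of reaching (1), and how much path-following can reduce it.

Several lines of work bear on this question. At fixed $t=\varepsilon_t$, the optimal methods for making gradients small [6, 13] reach (1) with a bound proportional to $\varepsilon_t^{-1/2}$. First-order augmented Lagrangian methods have bounds polynomial in the inverse tolerances for related tests [7, 17]. Decreasing a smoothing parameter is known to help under error bounds [22] and in optimal transport [3, 15]. In stochastic optimization, recursive regularization [1] gives a sample complexity polylogarithmic in the smoothness constant [4]. Barrier and prox-function smoothing were compared for the gradient method in [18]. We are not aware of a published result that identifies the dependence on $\varepsilon_t$ in (1).

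*Contribution.* With $\rho$ and $J$ as in the abstract, and under Assumptions A.1–A.3 below, we prove the following.

- (a) For $\rho,J\ge1$, a path-following fast gradient algorithm reaches (1) in $O(\rho J^{3/2})$ rounds (Theorem 1).
- (b) For $\nu\ge2$, $\rho\ge10^4$ and $J\ge8$, every randomized method needs $\Omega(\rho J^{3/2})$ rounds in sufficiently high dimension (Theorem 2). The method may know all data except the objective and may choose $y$ and $t$ without restriction. The bound holds even for a goal weaker than (1).
- (c) On the instances in (b), a quadratic prox-function achieves that weaker goal in $O(\rho J)$ rounds (Corollary 1).

These bounds do not involve the distance to a dual solution. They therefore do not conflict with the $O(1/\varepsilon)$ estimate for the dual value in [19], which does.

The algorithm combines the proximal point method on the dual [14] with a relative error condition in the spirit of [16]. The lower bound follows the hidden-direction scheme of [10], in the randomized form used in [21]. The idea of handling unbounded queries by a multiple of the norm is adapted from [5]. The new ingredient is an objective that spreads one chain of hidden directions over all scales of $t$ and uses the barrier to keep the finer scales out of reach.

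*Outline.* Section 2 states the problem, and Section 3 introduces the smoothing and the oracle model. Section 4 presents the algorithm. Section 5 proves the lower bound.

*Notation and Terminology.* All norms are Euclidean, and $\mathbb B^m$ is the closed unit ball of $\mathbb R^m$. Numerical constants are not optimized.

## 2 Separable convex programs and their Lagrangian duals

We consider
$$\max_x\Big\{\phi(x):=\sum_{i=1}^N\phi_i(x_i)\ :\ \sum_{i=1}^N(A_ix_i-b_i)=0,\ \ x_i\in X_i\Big\}.\tag{SepCP}$$
Write $X:=X_1\times\dots\times X_N$, $A:=[A_1,\dots,A_N]$ and $b:=\sum_ib_i\in\mathbb R^m$. The Lagrangian and the dual function are
$$\mathcal L(x,y):=\phi(x)+y^T(Ax-b),\qquad g(y):=\max_{x\in X}\mathcal L(x,y).$$

**Assumption A.1.** Each $\phi_i$ is finite and concave, and each $X_i$ is compact and convex. The matrix $A$ has full row rank, and $Ax=b$ for some $x\in\operatorname{int}X$.

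We call $y$ an *$(\epsilon,\varepsilon_g)$-multiplier* if some $x\in X$ satisfies
$$g(y)-\mathcal L(x,y)\le\epsilon,\qquad\|Ax-b\|\le\varepsilon_g.\tag{2}$$
Such an $x$ is $\epsilon$-optimal for (SepCP) with $b$ replaced by the nearby vector $Ax$. Condition (2) does not refer to any smoothing.

## 3 Barrier smoothing and the oracle model

**Assumption A.2.** Each $X_i$ has a self-concordant barrier $F_i$ with minimum value $0$. The barrier $F(x):=\sum_iF_i(x_i)$ has parameter at most $\nu$, and
$$A\nabla^2F(x)^{-1}A^T\preceq c^2I\quad\text{for all }x\in\operatorname{int}X.$$

The proof of [19, Lemma 5] provides such a constant, denoted there by $\bar c_A$. For $t>0$ let
$$g(y;t):=\max_{x\in\operatorname{int}X}\{\mathcal L(x,y)-tF(x)\},\qquad g^*(t):=\inf_yg(y;t).\tag{3}$$
The maximization splits into $N$ subproblems. Its solution $x^*(y;t)$ is unique, and $\nabla g(y;t)=Ax^*(y;t)-b$.

**Assumption A.3.** We are given $y^{\rm in}\in\mathbb R^m$ and $t_0>0$ with $g(y^{\rm in};t_0)-g^*(t_0)\le\nu t_0$.

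Throughout, $\varepsilon_g>0$, $0<\varepsilon_t<t_0$, and
$$\rho:=c\sqrt\nu/\varepsilon_g,\qquad J:=\ln(t_0/\varepsilon_t).$$

A *method* knows the $A_i,b_i,X_i,F_i$, the constants $c$ and $\nu$, the pair $(y^{\rm in},t_0)$ and the tolerances. In each *round* it chooses any $(y,t)\in\mathbb R^m\times(0,\infty)$ and receives the solutions and optimal values of the $N$ subproblems. Its queries and its output are measurable functions of the earlier answers and of a random seed. Only rounds are counted.

**Lemma 1.** *Suppose that A.1 and A.2 hold. Let $x=x^*(y;t)$, $\hat x=x^*(\hat y;\hat t)$, $r=Ax-b$ and $\hat r=A\hat x-b$.*

*(a) We have $g(y)-\mathcal L(x,y)\le\nu t$. Hence (1) implies that $y$ is a $(\nu\varepsilon_t,\varepsilon_g)$-multiplier.*

*(b) We have*
$$(y-\hat y)^T(\hat r-r)+\frac{\hat t}{c^2}\|\hat r-r\|^2\le(t-\hat t)\,\nabla F(x)^T(\hat x-x).\tag{4}$$
*In particular, $\nabla g(\cdot;t)$ is Lipschitz continuous with constant $c^2/t$.*

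*Proof.* The optimality condition for (3) reads
$$\mathcal L(x',y)\le\mathcal L(x,y)+t\nabla F(x)^T(x'-x)\quad\text{for all }x'\in X.\tag{5}$$
Part (a) follows from the barrier inequality [11, Theorem 4.2.4]
$$\nabla F(x)^T(x'-x)\le\nu\qquad(x\in\operatorname{int}X,\ x'\in X).\tag{6}$$
Add (5) at $x'=\hat x$ to the corresponding inequality for $(\hat y,\hat t)$ at $x'=x$. This gives
$$(y-\hat y)^T(\hat r-r)\le(t-\hat t)\nabla F(x)^T(\hat x-x)-\hat t\,[\nabla F(\hat x)-\nabla F(x)]^T(\hat x-x).$$
By A.2, $\nabla^2F\succeq A^TA/c^2$, which yields (4). The Lipschitz bound follows by taking $\hat t=t$. ∎

## 4 A path-following fast gradient method

### 4.1 The path-following scheme

We use two known results. Let $\psi$ be convex and bounded below, with an $L$-Lipschitz gradient. Starting from $z^0$ and using $n$ gradients, the method OGM-G returns $z$ with
$$\|\nabla\psi(z)\|^2\le4L\,(\psi(z^0)-\inf\psi)/(n+1)^2\tag{7}$$
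[6, Theorem 6.1]. If $\psi$ has a minimizer $z^*$, then $n$ steps of Nesterov's fast gradient method reduce $\psi-\inf\psi$ to at most $2L\|z^0-z^*\|^2/(n+1)^2$ [2, Theorem 4.4]. As observed in [13], running the latter and then the former uses $2n$ gradients and gives
$$\|\nabla\psi(z)\|\le3L\|z^0-z^*\|/n^2.\tag{8}$$

Fix $\beta>0$ and an integer $n$. Given $(y,t)$, with $x=x^*(y;t)$ and $r=Ax-b$, one *stage* sets
$$t_+:=t/2,\qquad\mu:=\beta/t_+,\qquad\psi(z):=g(z;t_+)+\tfrac\mu2\|z-y\|^2.$$
It computes $y_+$ by the combined method in (8), with $L=(c^2+\beta)/t_+$ and $z^0=y-r/\mu$. One further round gives $x_+:=x^*(y_+;t_+)$ and $r_+:=Ax_+-b$.

**Lemma 2.** *Under A.1 and A.2, if $n^2\ge9(1+c^2/\beta)$, then*
$$\|r_+\|^2\le\|r\|^2+2\beta\,\nabla F(x)^T(x_+-x).\tag{9}$$

*Proof.* Let $\bar y$ minimize $\psi$ and put $\bar r:=\nabla g(\bar y;t_+)$. Then $\bar y=y-\bar r/\mu$, so $\|z^0-\bar y\|=\|\bar r-r\|/\mu$. Since $L/\mu=1+c^2/\beta$, estimate (8) shows that $\xi:=\nabla\psi(y_+)$ satisfies $3\|\xi\|\le\|\bar r-r\|$.

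We also have $\xi=(r_+-\bar r)+\mu(y_+-\bar y)$. These two terms have a nonnegative inner product by convexity, so $\|r_+-\bar r\|\le\|\xi\|$. The triangle inequality now gives $2\|\xi\|\le\|r_+-r\|$.

Substituting $y-y_+=(r_+-\xi)/\mu$ into (4), we obtain
$$(r_+-\xi)^T(r_+-r)\le\beta\,\nabla F(x)^T(x_+-x).$$
Twice the left-hand side equals $\|r_+\|^2-\|r\|^2+\|r_+-r\|^2-2\xi^T(r_+-r)$, which is at least $\|r_+\|^2-\|r\|^2$. ∎

### 4.2 The algorithm

**Algorithm 1** (*Path-following fast gradient decomposition*).

**Initialization:**

1. Set $S:=\lceil\log_2(t_0/\varepsilon_t)\rceil$, $\beta:=\varepsilon_g^2/(4\nu S)$ and $n:=\lceil7\rho\sqrt S\rceil$.
2. Obtain $y^0$ by $\lceil3\rho\rceil$ steps of OGM-G on $g(\cdot;t_0)$, starting from $y^{\rm in}$.
3. Compute $x^0:=x^*(y^0;t_0)$ and $r^0:=Ax^0-b$.

**Iteration:** For $k=0,\dots,S-1$, perform one stage from $(y^k,t_k,x^k,r^k)$ to obtain $(y^{k+1},t_{k+1},x^{k+1},r^{k+1})$.

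**End.**

### 4.3 Convergence analysis

**Theorem 1.** *Suppose that A.1–A.3 hold and $\rho\ge1$. Then $(y^S,t_S)$ satisfies (1), and Algorithm 1 uses at most $22\rho S^{3/2}$ rounds.*

*Proof.* Clearly $t_S\le\varepsilon_t$. By (7), Lemma 1 and A.3,
$$\|r^0\|^2\le4c^2\nu/(9\rho^2)\le\varepsilon_g^2/2.$$
Since $c^2/\beta=4S\rho^2$, Lemma 2 applies. Together with (6), it gives
$$\|r^S\|^2\le\|r^0\|^2+2\beta\sum_{k=0}^{S-1}\nabla F(x^k)^T(x^{k+1}-x^k)\le\frac{\varepsilon_g^2}2+2\beta\nu S=\varepsilon_g^2.\tag{10}$$
The number of rounds is $\lceil3\rho\rceil+1+S(2n+1)\le22\rho S^{3/2}$. ∎

*Remark 1.* Assumption A.3 enters only in the initialization. If the initial gap is bounded by an arbitrary $\Delta_0$, it suffices to take $\lceil3c\sqrt{\Delta_0/t_0}/\varepsilon_g\rceil$ steps there.

## 5 A matching lower bound

### 5.1 The hard component

We first construct one component. Its variable is $x=(s,u)$, its coupling map is $x\mapsto u$, and its feasible set and barrier are
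$$X_\circ:=[0,4]\times\mathbb B^m,\qquad F_\circ(s,u):=-\ln\frac{s(4-s)}4-\ln(1-\|u\|^2).$$
Each term is the standard barrier of a Euclidean ball, so $F_\circ$ has parameter $2$. Its Hessian is block diagonal, and the $u$-block is at least $2I$.

Fix integers $B\ge8$ and $1\le D\le B^6$, and set
$$\kappa:=B^{-4},\quad K:=2DB^4,\quad d:=26B,\quad\delta:=\frac{\sqrt D}{8B^3},\quad\eta:=\frac1{200B^3},\quad\zeta:=\frac\kappa2e^{-6D-2}.$$
For $s\in\mathbb R$ and $p\in\mathbb R^K_+$, define
$$z_k(p):=\exp(-\kappa k-p_1-\dots-p_k),\qquad R(p):=\kappa\sum_{k=1}^Kz_k(p)^2,\qquad\varphi(s,p):=2-s^2-R(p).$$
The function $\varphi$ is concave. Since $1-e^{-2\kappa}\ge\kappa$, summing a geometric series gives
$$\kappa\sum_{l=k}^Kz_l(p)^2\le z_k(p)^2.\tag{11}$$

For $1\le j\le K$, let $Q_j$ consist of the pairs $(s,p)$ with $p\ge0$ and
$$p_k=0\ \ (k>j),\qquad\sum_{k<j}p_k^2\le B^2,\qquad p_j\le2B,\qquad\sum_kp_k\le D+1,\qquad0\le s\le z_j(p).$$
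Their union $Q$ is compact. The *last index* of $p\ne0$ is the largest $j$ with $p_j>0$. If $(s,p)\in Q$ and $p$ has last index $j$, then $(s,p)\in Q_j$. On $Q$ we have
$$0\le\varphi\le2,\qquad\|p\|\le\sqrt5B,\qquad2\zeta\le\kappa z_k(p)^2\ \text{ for all }k.\tag{12}$$

Let $U=[v_1,\dots,v_K]\in\mathbb R^{m\times K}$ have orthonormal columns. These are the hidden directions. Define
$$\mathcal G:=\Big\{\Big(s,\ \frac{Up}{5B}+\eta\varphi(s,p)w,\ \varphi(s,p)\Big):(s,p)\in Q,\ w\in\mathbb B^m\Big\},$$
$$f(s,u):=\max\{\lambda:(s,u,\lambda)\in\operatorname{conv}\mathcal G\},$$
with $\max\emptyset=-\infty$. The function $f$ is concave and upper semicontinuous. By (12), its domain lies in $[0,1]\times\frac12\mathbb B^m$. The domain contains the interior point $(\frac12,0)$ of $X_\circ$. We pass to a finite objective in Section 5.4.

Informally, $p_k$ is the weight placed on $v_k$, and each unit of weight lowers the scale $z$ by a factor $e$. The term $R$ rewards placing weight early. The constraint $s\le z_j(p)$ lets the barrier block scales with $z^2$ much smaller than $t$. The separate allowance for the last coordinate keeps $u$ bounded without forcing the weight to spread over many directions.

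For $x\in\operatorname{dom}f$, write $(x,f(x))$ as a finite convex combination, with positive coefficients, of points of $\mathcal G$. We call the underlying pairs $(s,p)$ the *atoms* of $x$, and denote their weighted mean by $(\bar s,\bar p)$.

Let $f^{[\ell]}$ be defined like $f$, using only the pairs in $Q$ with $p_k=0$ for all $k>\ell$. Then $f^{[\ell]}\le f$, and $f^{[\ell]}$ does not depend on the $v_k$ with $k>\ell$. We call $y\in\mathbb R^m$ *$\ell$-blind* if
$$|v_k^Ty|<\zeta\big(1+\eta\operatorname{dist}(y,\operatorname{range}U)\big)\quad\text{for all }k>\ell.\tag{13}$$

### 5.2 The information revealed by one round

In this subsection $y$ is $\ell$-blind, $t>0$ is arbitrary, and $\bar x=(\bar s,\bar u)$ is the unique solution of
$$\max_{x\in\operatorname{int}X_\circ}\{f(x)+y^Tu-tF_\circ(x)\}.\tag{14}$$
We fix a representation of $\bar x$ by atoms. The aim is to show that they involve at most $d$ directions beyond the first $\ell$.

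**Lemma 3.** *There are $\sigma>0$, $\gamma\ge0$ and $h\in\mathbb R^K$ with the following properties.*

*(a) Every atom maximizes $V(s,p):=\varphi(s,p)+\sigma s+h^Tp$ over $Q$.*

*(b) For $k>\ell$, we have $|h_k+\gamma\bar p_k|\le\zeta$.*

*(c) If an atom has last index $j>\ell$, then $\gamma\le2B^2\kappa z_j(p)^2$.*

*Proof.* Put
$$\theta:=\frac{2t}{1-\|\bar u\|^2}\le\frac{8t}3,\qquad\pi:=y-\theta\bar u,\qquad\Lambda:=1+\eta\|\pi\|,$$
$$\tau:=\frac t\Lambda,\qquad\sigma:=\tau\Big(\frac1{\bar s}-\frac1{4-\bar s}\Big),\qquad h:=\frac{U^T\pi}{5B\Lambda}.$$
As $0<\bar s\le1$, we have $\sigma\ge2\tau/(3\bar s)$.

By the optimality condition for (14), the point $(\bar x,f(\bar x))$ maximizes the linear function $\lambda+\pi^Tu+\Lambda\sigma s$ over $\operatorname{conv}\mathcal G$. So does every point in its representation. Maximizing over $w\in\mathbb B^m$ turns this function into $\Lambda V(s,p)$, which proves (a).

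If $\pi\ne0$, every point in the representation has $\varphi w=\varphi\pi/\|\pi\|$. Thus $\bar u-U\bar p/(5B)$ is a nonnegative multiple of $\pi$, and
$$\pi=\alpha\Big(y-\frac{\theta U\bar p}{5B}\Big)\quad\text{for some }\alpha\in[0,1].$$
If $\pi=0$, the same holds with $\alpha=0$. It follows that $\Lambda\ge\alpha(1+\eta\operatorname{dist}(y,\operatorname{range}U))$ and
$$h_k=\frac{\alpha v_k^Ty}{5B\Lambda}-\gamma\bar p_k,\qquad\text{where }\ \gamma:=\frac{\alpha\theta}{25B^2\Lambda}\le\frac{8\tau}{75B^2}.$$
Now (13) gives (b).

Decreasing $s$ towards zero preserves membership in $Q$, so (a) implies that every atom has $s\le\sigma/2$. Hence $\bar s\le\sigma/2$, and therefore $\tau\le3\sigma^2/4$.

Consider an atom with last index $j>\ell$, and write $z_l=z_l(p)$. We claim that $\sigma\le5z_j$. This is clear if $z_j\ge\sigma/2$. Otherwise (a) forces $s=z_j$. For small $\epsilon>0$, replacing $p_j$ by $p_j-\epsilon$ and $s$ by $se^\epsilon$ keeps the pair in $Q_j$. The derivative of $V$ at $\epsilon=0$ is therefore nonpositive:
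$$\sigma z_j-2z_j^2-2\kappa\sum_{l\ge j}z_l^2-h_j\le0.$$
By (11) and $h_j\le\zeta\le z_j^2$, the claim follows. Thus $\tau\le75z_j^2/4$, and $\gamma\le2z_j^2/B^2=2B^2\kappa z_j^2$. ∎

We next compare each atom with the pair obtained by moving its late weight to one earlier index. Write $q_k:=\sum_{l>k}p_l$ and $\bar q_k:=\sum_{l>k}\bar p_l$.

**Lemma 4.** *For every $k>\ell$, we have $\bar q_k\le2B$ and*
$$\sum_{l=k}^K\big(e^{2\bar q_l}-1\big)\le4B^2\,\bar p_k\,\bar q_k.\tag{15}$$

*Proof.* Fix an atom and put $\Sigma:=\sum_{l\ge k}(e^{2q_l}-1)$. We show that
$$q_k\le2B\quad\text{and}\quad\Sigma\le4B^2\bar p_kq_k.\tag{16}$$
Averaging over the atoms and applying Jensen's inequality then proves the lemma.

If $q_k=0$, then (16) is trivial. Otherwise the last index $j$ exceeds $k$, and so $p_k\le B$. Define
$$a:=\min\{q_k,\,2B-p_k\},\qquad p':=(p_1,\dots,p_{k-1},\,p_k+a,\,0,\dots,0).$$
The total weight does not increase, and $z_k(p')\ge z_j(p)\ge s$. Hence $(s,p')\in Q_k$. Lemma 3 and (12) give
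$$\begin{aligned}R(p)-R(p')&\le\sum_{l>k}h_lp_l-ah_k\le(2\zeta+\gamma\bar p_k)\,q_k\\&\le\kappa z_j(p)^2\,(1+2B^2\bar p_k)\,q_k.\end{aligned}\tag{17}$$

Suppose that $a<q_k$. Then $q_k>a\ge B$. By (11) and $e^{-2B}\le\kappa/2$,
$$R(p)-R(p')\ge\kappa z_k(p)^2-z_k(p')^2\ge\frac\kappa2z_k(p)^2\ge\frac\kappa2z_j(p)^2e^{2q_k}.$$
Since $\bar p_k\le2B$, comparison with (17) yields $e^{2q_k}/q_k\le10B^3$. The function $e^{2q}/q$ increases for $q\ge1/2$, so $e^{2B}\le10B^4$. This is false for $B\ge8$.

Therefore $a=q_k\le2B$. For $l\ge k$ we now have $z_l(p)=z_l(p')e^{q_l}$. Moreover, $z_l(p')\ge z_j(p)$ for $k\le l\le j$, and $q_l=0$ for $l\ge j$. Consequently,
$$R(p)-R(p')\ge\kappa z_j(p)^2\,\Sigma.$$
With (17), this gives $\Sigma\le q_k+2B^2\bar p_kq_k$. Since $q_k\le\Sigma/2$, we obtain (16). ∎

**Lemma 5.** *We have $\bar p_k=0$ for $k>\ell+d$. Consequently, the solution and the optimal value of (14) do not change when $f$ is replaced by $f^{[\ell+d]}$.*

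*Proof.* The sequence $\bar q_k$ is nonincreasing. Hence $\mathcal I:=\{k>\ell:\bar q_k>0\}$ is either empty or an interval starting at $\ell+1$. It suffices to show that $|\mathcal I|+1\le d$. Split $\mathcal I$ into the intervals
$$\mathcal I_i:=\{k\in\mathcal I:2^i\le\bar q_k<2^{i+1}\},\qquad i\in\mathbb Z.$$

For $k\in\mathcal I$, the first term of (15) gives $\bar q_{k-1}\ge\bar p_k\ge1/(2B^2)$. Thus every element of $\mathcal I$, except possibly the largest, has $\bar q_k\in[1/(2B^2),2B]$. It follows that at most $3\log_2B+5$ of the sets $\mathcal I_i$ are nonempty.

Let $\mathcal I_i=\{k_0,\dots,k_0+n\}$ and $\mu=2^i$. For $1\le r\le n$, inequality (15) at $k=k_0+r$ gives
$$(n-r+1)(e^{2\mu}-1)\le8B^2\mu\,\bar p_{k_0+r}.$$
Sum over $r$ and use $\sum_{r=1}^n\bar p_{k_0+r}=\bar q_{k_0}-\bar q_{k_0+n}\le\mu$. We obtain
$$n^2(e^{2\mu}-1)\le16B^2\mu^2.$$
As $e^{2\mu}-1\ge\max\{\mu,\mu^3\}$, this implies $n\le4B\,2^{-|i|/2}$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$ and $B\ge8$,
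$$|\mathcal I|+1\le24B+3\log_2B+6\le26B=d.$$

All atoms are nonnegative, so each of them vanishes beyond index $\ell+d$. Hence $f^{[\ell+d]}(\bar x)=f(\bar x)$. Together with $f^{[\ell+d]}\le f$, this proves the last statement. ∎

### 5.3 Blind multipliers are not accurate

Denote the Lagrangian gap of the component by
$$\Gamma(x,y):=\max_{x'\in X_\circ}\{f(x')+y^Tu'\}-f(x)-y^Tu.$$

**Lemma 6.** *Let $y$ be $\ell$-blind with $\ell<K/2$. If $x=(s,u)\in\operatorname{dom}f$ and $\|u\|\le\delta+\eta$, then $\Gamma(x,y)>\frac14e^{-4D}$.*

*Proof.* Let $(\bar s,\bar p)$ be the mean of the atoms of $x$. Since $\|u-U\bar p/(5B)\|\le2\eta$, we have
$$\|\bar p\|\le5B(\delta+3\eta)\le0.7\sqrt D/B^2\le0.7B,\qquad\sum_k\bar p_k\le\sqrt K\,\|\bar p\|\le D.$$
Obtain $p'$ from $\bar p$ by adding $1$ to coordinate $K/2$. Then $\|p'\|\le B$ and $\sum_kp'_k\le D+1$, so $(0,p')\in Q_K$.

Put $\Lambda:=1+\eta\|y\|$. The concavity of $\varphi$ gives
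$$f(x)+y^Tu\le\Lambda\varphi(\bar s,\bar p)+\frac{y^TU\bar p}{5B}.$$
The pair $(0,p')$ with the best choice of $w$ shows that the maximum in $\Gamma$ is at least $\Lambda\varphi(0,p')+y^TUp'/(5B)$. By (13), $|v_{K/2}^Ty|\le\zeta\Lambda$. Therefore
$$\Gamma(x,y)\ge\Lambda\,[R(\bar p)-R(p')-\zeta].$$
For $0\le r\le K/2$, we have $z_{K/2+r}(\bar p)^2\ge e^{-4D-2\kappa r}$. Hence
$$R(\bar p)-R(p')\ge(1-e^{-2})e^{-4D}\,\kappa\sum_{r=0}^{K/2}e^{-2\kappa r}\ge\frac{(1-e^{-2})^2}2e^{-4D}\ge\frac13e^{-4D}.$$
The result follows from $\zeta<e^{-4D}/12$ and $\Lambda\ge1$. ∎

### 5.4 The main theorem

**Theorem 2.** *Let $c,t_0>0$ and $\nu\ge2$, and suppose that the tolerances satisfy $\rho\ge10^4$ and $J\ge8$. Let $T$ be an integer with*
$$1\le T\le\frac{\rho J^{3/2}}{20000}.$$
*For every sufficiently large $m$, there are data $A_i,b_i,X_i,F_i$ and $y^{\rm in}=0$ with the following property. For every randomized method using $T$ rounds, there is an objective $\phi$ such that A.1–A.3 hold and, with probability at least $1/2$, the output is not a $(\nu\varepsilon_t,\varepsilon_g)$-multiplier.*

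By Lemma 1(a), such an output cannot satisfy (1).

*Proof. Step 1: Parameters.* Take
$$D:=\lfloor J/4\rfloor-1,\qquad B:=\big\lfloor(\rho\sqrt D/12)^{1/3}\big\rfloor.$$
Then $D\ge1$, $J<12D$, $B\ge8$ and $\rho\sqrt D/18\le B^3\le\rho\sqrt D/12$. In particular, $D\le B^6$. Using $12^{3/2}<42$, we also obtain
$$\frac{\sqrt2}\rho\le\delta,\qquad8e^{-J}\le\frac14e^{-4D},\qquad Td\le\frac{26\cdot42\cdot18}{20000}DB^4<\frac K2.\tag{18}$$
Fix any $m\ge8(T+1)K/(\eta\zeta)^2$.

*Step 2: The instances.* For $\Omega>0$, let
$$f^\Omega(x):=\max_{x'}\{f(x')-\Omega\|x-x'\|\}.$$
This function is finite and concave, and $f\le f^\Omega\le2$. Let $\Gamma^\Omega$ be defined like $\Gamma$, with $f^\Omega$ in place of $f$.

Put $N:=\lfloor\nu/2\rfloor\ge\nu/4$ and $\chi:=c\sqrt{2/N}$. Use $N$ identical components with
$$X_i=X_\circ,\qquad F_i=F_\circ,\qquad A_i(s_i,u_i)=\chi u_i,\qquad b_i=0,\qquad\phi_i=\tfrac{t_0}2f^\Omega.$$
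Assumption A.1 holds. So does A.2, because $2N\le\nu$ and $N\chi^2/2=c^2$. For A.3, note that $g(0;t_0)\le Nt_0$. The feasible point with all components equal to $(\frac12,0)$ has $\phi\ge0$ and $F=N\ln(16/7)\le N$, so $g^*(t_0)\ge-Nt_0$.

At a query $(y,t)$, every component solves (14) with objective $f^\Omega$ and data $(2\chi y/t_0,\,2t/t_0)$. From now on we express the queries and the output in these rescaled variables.

Suppose that the output $y$ represents a $(\nu\varepsilon_t,\varepsilon_g)$-multiplier. Let $x=(s,u)$ be the mean of the $N$ components of a point satisfying (2). Then $c\sqrt{2N}\|u\|\le\varepsilon_g$. By the convexity of $\Gamma^\Omega(\cdot,y)$, also $\frac12Nt_0\,\Gamma^\Omega(x,y)\le\nu\varepsilon_t$. In view of (18),
$$\|u\|\le\delta,\qquad\Gamma^\Omega(x,y)\le\tfrac14e^{-4D}.\tag{19}$$

*Step 3: A simulated run.* Draw $U$ uniformly at random, independently of the seed. Run the method, answering round $i$ with $f^{[id]}$ in place of $f^\Omega$. Denote the queries by $(y^i,t^i)$, the returned solutions by $x^i$, and the output by $y^{T+1}$. This run does not involve $\Omega$.

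Fix $i\le T+1$ and put $\ell=(i-1)d$. The vector $y^i$ is determined by the seed and $v_1,\dots,v_\ell$, and we condition on these. Let $y_\perp$ be the part of $y^i$ orthogonal to $v_1,\dots,v_\ell$, and let $W:=\sum_{k>\ell}(v_k^Ty^i)^2$. Then
$$\mathbb EW=\frac{K-\ell}{m-\ell}\|y_\perp\|^2\le\frac Km\|y_\perp\|^2,\qquad\operatorname{dist}(y^i,\operatorname{range}U)^2=\|y_\perp\|^2-W.$$
If $W\le\frac12(\eta\zeta)^2\|y_\perp\|^2$, then (13) holds. By Markov's inequality, this fails with probability at most $1/(4(T+1))$. Hence, with probability at least $3/4$,
$$y^i\text{ is }(i-1)d\text{-blind for all }i\le T+1.\tag{20}$$

Now choose a deterministic $\Omega$ so large that, with probability at least $3/4$,
$$\Omega>\|t^i\nabla F_\circ(x^i)-(0,y^i)\|\ \ (i\le T),\qquad\Omega>\|y^{T+1}\|+1/\eta.\tag{21}$$
This is possible because the right-hand sides are finitely many real random variables. By Fubini's theorem, we can fix $U$ so that (20) and (21) hold together with probability at least $1/2$ over the seed. We work on this event.

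*Step 4: The simulated run is the true run.* By Lemma 5, each simulated answer is the correct answer for $f$. Thus $t^i\nabla F_\circ(x^i)-(0,y^i)$ is a supergradient of $f$ at $x^i$. By (21), the corresponding affine majorant of $f$ is $\Omega$-Lipschitz, so it also majorizes $f^\Omega$.

It follows that $f^\Omega(x^i)=f(x^i)$ and that the same vector is a supergradient of $f^\Omega$ at $x^i$. Each simulated answer is therefore correct for $f^\Omega$. By induction on $i$, the true run coincides with the simulated one.

*Step 5: The output fails.* Let $y=y^{T+1}$, and suppose that some $x\in X_\circ$ satisfies (19). Choose $x'=(s',u')\in\operatorname{dom}f$ with $f^\Omega(x)=f(x')-\Omega\|x-x'\|$. By $f^\Omega\ge f$ and (21),
$$\tfrac14e^{-4D}\ge\Gamma^\Omega(x,y)\ge\Gamma(x',y)+\|x-x'\|/\eta.$$
Both terms on the right are nonnegative. Hence $\|u'\|\le\delta+\eta$ and $\Gamma(x',y)\le\frac14e^{-4D}$. But $y$ is $Td$-blind and $Td<K/2$, which contradicts Lemma 6. ∎

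*Remark 2.* The threshold for $m$ in Step 1 is bounded by a polynomial in $\rho$ and $t_0/\varepsilon_t$.

### 5.5 Comparison with prox-function smoothing

The factor $\sqrt S$ in the length of a stage comes from the sum in (10). For a bounded smoothing function this sum is bounded independently of $S$.

**Corollary 1.** *On the instances of Theorem 2, replace $F$ in (3) by*
$$H(x):=\sum_{i=1}^N\Big(\frac{(s_i-2)^2}4+\|u_i\|^2\Big)$$
*and maximize over $X$. Then Algorithm 1, with $\beta=\varepsilon_g^2/(4\nu)$ and $n=\lceil7\rho\rceil$, returns a $(\nu\varepsilon_t,\varepsilon_g)$-multiplier in at most $22\rho S$ rounds.*

*Proof.* We have $0\le H\le\nu$ on $X$ and $\nabla^2H\succeq A^TA/c^2$. Inequality (5) holds with $H$, and hence so do Lemma 1(b) and Lemma 2. Assumption A.3 is verified as in Step 2 above, since $H=9N/16$ at the feasible point used there. By convexity,
$$\sum_{k=0}^{S-1}\nabla H(x^k)^T(x^{k+1}-x^k)\le H(x^S)-H(x^0)\le\nu.$$
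Thus $\|r^S\|^2\le\varepsilon_g^2/2+2\beta\nu=\varepsilon_g^2$. Finally, the optimality of $x^S$ and $0\le H\le\nu$ give $g(y^S)-\mathcal L(x^S,y^S)\le\nu t_S\le\nu\varepsilon_t$. The rounds are counted as in Theorem 1. ∎

## 6 Concluding remarks

Under A.1–A.3, and for $\nu\ge2$, $\rho\ge10^4$ and $J\ge8$, the dimension-free complexity of the stopping test of [19] is
$$\Theta\Big(\frac{c\sqrt\nu}{\varepsilon_g}\,\ln^{3/2}\frac{t_0}{\varepsilon_t}\Big)$$
rounds, for deterministic and randomized methods alike. Path-following thus makes the dependence on $\varepsilon_t$ polylogarithmic for nonsmooth objectives, and no choice of step sizes, momentum or update rule for $t$ lowers the exponent $3/2$.

The lower bound uses high-dimensional components and assumes that the objective is seen only through the subproblems (3). It does not settle the complexity for components of fixed dimension or for linear objectives.
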